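# Generic Existence of Classical Solutions for Nonconvex Semilinear Parabolic Constrained Optimal Control Problems with Gradient-Dependent Functionals

Claude

*Autonomous unpublished manuscript*

**Article Info**

Keywords: Generic existence, Goh condition, Optimal control, Relaxed controls, Semilinear parabolic equations, State constraints

2020 AMS: 49J20, 49J45, 49K20, 35K58

## Abstract

Distributed optimal control problems for a scalar semilinear parabolic equation in space dimension at most three are considered, with a compact, possibly nonconvex, control set and finitely many integral constraints. The integrands may depend jointly on the control and on the gradient of the state. Such problems are usually relaxed, because classical solutions are not expected to exist. It is shown that, for smooth data and a scalar control which does not enter the drift, classical solutions do exist generically. For a residual set of $C^\infty$ perturbations of the nonlinearity and the integrands, every locally optimal relaxed control has the same state, cost and constraint values as a classical control, for all initial states and all constraint levels at once. The proof rests on a necessary condition of Goh type. It holds without constraint qualification, for measurable coefficients and data with Lipschitz first derivatives in the state variables, and it also yields explicit existence theorems. An example shows that the generic result fails if the perturbations are not allowed to couple the control with the gradient.

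## 1. Introduction

The standard existence theorems of optimal control require a convexity condition of Cesari type. When it fails, minimizing sequences may oscillate, and one passes to relaxed controls (Warga [1], Roubíček [2]). For semilinear parabolic problems this is the basis of the approximation methods of Chryssoverghi and Bacopoulos [3] and of Kokkinis [4]. In [4] the cost and the integral constraints depend on the state, its gradient and the control. A relaxed control is computed and is then simulated by a rapidly switching classical one. This leaves open whether the optimal controls of this class really oscillate. With equality constraints, it also leaves open whether any classical control is admissible and comes close to the relaxed minimum.

Existence without convexity is known for parabolic problems with special structure, see Raymond [5] and Lou [6]. Mazari, Nadin and Privat [7] and Mazari [8] use highly oscillating variations to prove that optimal controls of certain bilinear problems are bang-bang. With related variations, Mazari-Fouquer and Nadin [9] obtain a pointwise sign condition on the set where an optimal control is not extreme. Generic existence theorems for nonconvex problems are surveyed by Zaslavski [10]. They use topologies that allow rough dependence on the independent variable. For ordinary differential equations with several inputs, singular optimal controls satisfy the condition of Goh [11], see also [12, Chap. 20], and Chitour, Jean and Trélat [13] use it to exclude singular minimizers for generic systems. Goh's transformation is applied to parabolic equations with controls depending only on time by Aronna, Bonnans and Kröner [14].

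In this paper it is shown that the gradient dependence admitted in [4] changes the existence question. To see why, take the equation $y_t-\Delta y=u$ and a cost containing the term $u\,\beta\cdot\nabla y$, with $\beta\ne0$ constant. A compactly supported variation $w$ of the state produces the second-order term
$$\int (w_t-\Delta w)\,\beta\cdot\nabla w\,dx\,dt=\int w_t\,\beta\cdot\nabla w\,dx\,dt .$$
This term takes both signs on travelling waves, and at small scales it dominates all other second-order terms. A control that can be varied in both directions on a set of positive measure is therefore not optimal. The effect needs both variables $x$ and $t$. The use of oscillating variations follows [7]–[9], and the plan of showing that a Goh condition is generically overdetermined is that of [13].

The main results, all for a scalar equation with $d\le3$, are the following.

1. For data with Lipschitz first derivatives in the state and its gradient, a locally optimal relaxed control satisfies a pointwise alternative. On its support, either the right-hand side of the equation is constant, or the derivative of the Hamiltonian with respect to the gradient is constant (Theorem 3.1).
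2. Classical optimal controls exist under explicit conditions which involve no convexity (Theorem 4.1).
3. For $C^\infty$-generic data, an arbitrary compact control set $U\subset\mathbb R$ and an uncontrolled drift, every feasible relaxed problem has a classical solution, whatever the initial state and the constraint levels (Theorem 5.1).

To our knowledge, no generic existence theorem in a smooth topology was known for such problems.

Section 2 contains the formulation and the basic estimates. The necessary condition is proved in section 3, and the two existence theorems in sections 4 and 5. Section 6 draws a consequence for approximation methods, and two examples are discussed in section 7.

## 2. The classical and the relaxed optimal control problems

Let $\Omega\subset\mathbb R^d$, $Q:=\Omega\times(0,T)$, and write $X=(x,t)$. The state equation is
$$y_t+A(t)y=F(X,y,\nabla y,u(X))\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y^0, \tag{2.1}$$
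where
$$A(t)y:=-\sum_{i,j=1}^d\partial_{x_i}\big(a_{ij}(X)\partial_{x_j}y\big),\qquad F(X,y,p,u):=f(X,y,u)-a_0(X,u)\cdot p .$$
The letter $p$ denotes the gradient variable, $Y:=(y,p)$, and $D$ is the derivative with respect to $Y$. Along a state, $Y=(y,\nabla y)$. A classical control is a measurable map $u:Q\to U$. The functionals are
$$J_m(u):=\int_Q g_m(X,y,\nabla y,u)\,dX,\qquad m=0,\dots,q_2 .$$
The classical problem is to minimize $J_0$ under the state constraints
$$J_m=\ell_m,\quad m=1,\dots,q_1,\qquad J_m\le \ell_m,\quad m=q_1+1,\dots,q_2, \tag{2.2}$$
with given levels $\ell_m\in\mathbb R$.

Let $R$ be the set of weakly measurable maps $r$ from $Q$ to the probability measures on $U$, with the weak\* topology of $L^1(Q;C(U))^*$. It is convex, compact and metrizable, and the classical controls $r=\delta_{u(\cdot)}$ are dense in it [1]. We write $h(X,r):=\int_U h(X,u)\,r(X)(du)$, also for differences of relaxed controls. Replacing $u$ by $r\in R$ in (2.1) and in $J_m$ gives the relaxed optimal control problem (ROCP).

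A control is *admissible* if it satisfies (2.2). An admissible $r$ is *locally optimal* if $J_0(r)\le J_0(r')$ for all admissible $r'$ for which
$$\|r'-r\|_R:=\int_Q\|r'(X)-r(X)\|_{C(U)^*}\,dX$$
is small enough.

The following assumptions are used. In them $C$ is a constant and $\psi\in L^2(Q)$.

**(H1)** $\Omega$ is a bounded domain with $C^1$ boundary, $d\le3$, $U$ is a compact metric space and $y^0\in L^2(\Omega)$. The matrix $(a_{ij})$ is bounded, measurable and uniformly elliptic.

**(H2)** The functions $a_0,f,f_y$ are measurable in $X$ and continuous in the other variables, $f_y$ is Lipschitz in $y$ uniformly in $(X,u)$, and
$$|a_0|\le C,\qquad |f(X,0,u)|\le\psi(X),\qquad |f_y(X,0,u)|\le C,\qquad f_y\le C .$$

**(H3)** The functions $g_m,Dg_m$ are measurable in $X$ and continuous in the other variables, $Dg_m$ is Lipschitz in $Y$ uniformly in $(X,u)$, and
$$|g_m(X,0,u)|\le\psi(X)^2,\qquad |Dg_m(X,0,u)|\le\psi(X).$$

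The function $f$ combines the Lipschitz term and the monotone term of quadratic growth in [4]. Compared with [4], more is required of the first derivatives, while the drift may depend on the control.

Set $V:=H^1_0(\Omega)$ and $W:=\{w\in L^2(0,T;V): w_t\in L^2(0,T;V^*)\}$. For each $r\in R$ there is a unique state $y_r\in W$, and the states are bounded in $W$ (see [15] and [4, Theorem 2.1]). Let $\|\cdot\|_q$ be the norm of $L^q(Q)$, and put
$$N:=d+2,\qquad s:=\frac{2N}{N-2},\qquad s':=\frac{2N}{N+2},\qquad |||w|||:=\sup_t\|w(t)\|_{L^2(\Omega)}+\|\nabla w\|_2 .$$
The exponents $s,s'$ are conjugate, $s\ge2s'$, and $\|w\|_s\le C|||w|||$ on $W$ [16, Chap. II, §3].

Suppose that $w\in W$ satisfies
$$w_t+A(t)w+\beta\cdot\nabla w-cw=h+\operatorname{div}b,\qquad w(0)=0, \tag{2.3}$$
with $|\beta|\le C$, $c\le C$ and $c\in L^\infty(0,T;L^2(\Omega))$. Testing with $w$ and using Gronwall's inequality gives
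$$|||w|||^2\le C\sup_t\Big|\int_0^t\!\!\int_\Omega hw\Big|+C\|b\|_2^2,\qquad\text{hence}\qquad |||w|||\le C(\|h\|_{s'}+\|b\|_2). \tag{2.4}$$

Define the Hamiltonians $H_m(X,Y,z,u):=zF(X,Y,u)+g_m(X,Y,u)$. For $r\in R$ with state $y$, the adjoint state $z_m\in W$ is the solution of
$$-z_t+A(t)^*z=H_{my}(X,Y,z,r)-\operatorname{div}H_{mp}(X,Y,z,r),\qquad z(T)=0 . \tag{2.5}$$
This linear problem is well posed, because $f_y\le C$, $f_y(X,y,r)\in L^\infty(0,T;L^2(\Omega))$ and $V\subset L^4(\Omega)$.

When $r$ is fixed, we omit the arguments $X,Y,z_m$ and write $F(u)$, $H_m(u)$ and so on. Since $s\ge 2s'$, the assumptions give
$$\sup_u|F|,\ \sup_u|H_{my}|\in L^{s'}(Q),\qquad \sup_u|H_{mp}|\in L^2(Q),\qquad \sup_u|H_m|\in L^1(Q). \tag{2.6}$$

**Lemma 2.1.** *Under Assumptions (H1–H3), fix $r\in R$. For $r'\in R$, the function $w:=y_{r'}-y_r$ solves (2.3) with $h=F(r'-r)$, $b=0$ and $\|c\|_s\le C$. Moreover, uniformly in $r'$,*
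$$J_m(r')-J_m(r)=\int_Q H_m(r'-r)\,dX+\int_Q DH_m(r'-r)\cdot(w,\nabla w)\,dX+O(|||w|||^2). \tag{2.7}$$

*Proof.* Subtracting the state equations gives (2.3) with $\beta=a_0(X,r')$ and $c=\int_0^1f_y(X,y+\theta w,r')\,d\theta$. Let $Y':=Y+(w,\nabla w)$. Testing the equation for $w$ with $z_m$ and using (2.5), we obtain
$$J_m(r')-J_m(r)=\int_Q\big[H_m(Y',r')-H_m(Y,r)-DH_m(Y,r)\cdot(w,\nabla w)\big]dX .$$
This is the sum of the two integrals in (2.7) and of the integral of
$$H_m(Y',r')-H_m(Y,r')-DH_m(Y,r')\cdot(w,\nabla w).$$
Since $F$ is affine in $p$, the last expression is bounded in absolute value by $C(w^2+|\nabla w|^2+|z_m|w^2)$. Finally,
$$\int_Q|z_m|w^2\,dX\le\sup_t\|z_m(t)\|_{L^2(\Omega)}\int_0^T\|w\|^2_{L^4(\Omega)}dt\le C|||w|||^2 .\qquad\square$$

**Theorem 2.2.** *Under Assumptions (H1–H3), the functionals $J_m$ are continuous on $R$. If the ROCP is feasible, it has a solution.*

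*Proof.* For an uncontrolled drift this is in [4]. In general, let $r_n\to r$, $w_n:=y_{r_n}-y_r$ and $h_n:=F(r_n-r)$. The $h_n$ tend weakly to zero in $L^{s'}$ and are dominated by one function of $L^{s'}$. The $w_n$ are bounded in $W$, so a subsequence converges a.e. to some $w$, and $|w_n-w|\to0$ weakly in $L^s$. Hence $\int_Q|h_n||w_n-w|\to0$. The functions $t\mapsto\int_0^t\int_\Omega h_nw$ are equicontinuous and tend to zero pointwise, hence uniformly. By (2.4), $|||w_n|||\to0$, and (2.7) gives the continuity. Existence follows by compactness. $\square$

We call $r\in R$ *essentially classical* if $F(X,Y(X),\cdot)$ is constant on $\operatorname{supp}r(X)$ for a.e. $X$. If this function is injective, such a control is classical. The following standard argument covers the general case.

**Lemma 2.3.** *Under Assumptions (H1–H3), if $r$ is essentially classical, there is a classical control $u$ with $y_u=y_r$ and $J_m(u)=J_m(r)$, $m=0,\dots,q_2$.*

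*Proof.* The compact sets $S(X):=\{u\in U:F(u)=F(r)\}$ depend measurably on $X$ and carry $r(X)$. With $g:=(g_0,\dots,g_{q_2})$, the vector $g(X,Y,r)$ lies in the convex hull of $g(X,Y,S(X))$. An integrably bounded measurable multifunction with compact values in $\mathbb R^{q_2+1}$ has the same integral as its convex hull [17]. By this theorem and Filippov's selection lemma, there is a measurable $u(X)\in S(X)$ with $\int_Qg(X,Y,u)=\int_Qg(X,Y,r)$. Since $y_r$ solves (2.1) with the control $u$, we have $y_u=y_r$. $\square$

## 3. A necessary condition for optimality

For $\lambda\in\mathbb R^{q_2+1}$ set
$$G:=\sum_m\lambda_mg_m,\qquad z:=\sum_m\lambda_mz_m,\qquad H:=zF+G .$$
Then $z$ solves (2.5) with $H$ in place of $H_m$.

**Theorem 3.1.** *Under Assumptions (H1–H3), let $r$ be locally optimal for the ROCP. Then there is $\lambda\ne0$, with*
$$\lambda_0\ge0,\qquad\lambda_m\ge0,\quad\lambda_m[J_m(r)-\ell_m]=0,\quad m=q_1+1,\dots,q_2, \tag{3.1}$$
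*such that, for a.e. $X\in Q$,*
$$\operatorname{supp}r(X)\subset M(X):=\operatorname*{arg\,min}_{u\in U}H(X,Y,z,u), \tag{3.2}$$
$$F(X,Y,\cdot)\ \text{ or }\ H_p(X,Y,z,\cdot)\ \text{ is constant on }\operatorname{supp}r(X). \tag{3.3}$$

Conditions (3.1) and (3.2) are the usual conditions of extremality. The new condition is (3.3).

For the proof, given $\chi\in C(U)$ and a function $h(X,u)$, introduce the covariance
$$\langle h,\chi\rangle(X):=\int_Uh(X,u)\,[\chi(u)-\chi(r(X))]\,r(X)(du).$$
Let $Q_\rho(X_0):=\{|x-x_0|<\rho,\ |t-t_0|<\rho^2\}$. Lebesgue points and density points always refer to these cylinders. Call $X_0\in Q$ *$\chi$-regular* if it is an $L^2$-Lebesgue point of all $a_{ij}$ and $\langle H_{mp},\chi\rangle$, and an $L^{s'}$-Lebesgue point of $\langle F,\chi\rangle$ and all $\langle H_{my},\chi\rangle$. By (2.6), almost every point is $\chi$-regular.

A *variation vector* is a vector of $\mathbb R^{q_2+1}$ of one of the two forms
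$$\Big(\int_QH_m(r'-r)\,dX\Big)_m,\qquad r'\in R, \tag{3.4}$$
$$\Big(\langle F,\chi\rangle(X_0)\ \langle H_{mp},\chi\rangle(X_0)\cdot e\Big)_m,\qquad \chi\in C(U),\quad X_0\ \chi\text{-regular},\quad e\in\mathbb R^d. \tag{3.5}$$
Write $J:=(J_0,\dots,J_{q_2})$.

**Lemma 3.2.** *Under Assumptions (H1–H3), let $v_1,\dots,v_n$ be variation vectors. There exist $\nu>0$ and, for small $\varepsilon>0$, continuous maps $\theta\mapsto r_{\varepsilon,\theta}$ from $[0,1]^n$ to $R$ such that, uniformly in $\theta$ as $\varepsilon\to0$, $\|r_{\varepsilon,\theta}-r\|_R\to0$ and*
$$J(r_{\varepsilon,\theta})=J(r)+\nu\varepsilon^{N+1}\sum_{j=1}^n\theta_jv_j+o(\varepsilon^{N+1}).$$

*Proof.* Let the $v_j$ with $j\in I_1$ be of the form (3.4), with controls $r_j$. Let those with $j\in I_2$ be of the form (3.5), with data $\chi_j,X_j,e_j$. For $j\in I_2$ put $\kappa_j:=\langle F,\chi_j\rangle$ and $\pi_{mj}:=\langle H_{mp},\chi_j\rangle$.

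*Step 1. Travelling waves.* Take a radial $\vartheta\in C_c^\infty(\mathbb R^d)$ with $\int|\nabla\vartheta|^2=d$, and $\eta\in C_c^\infty(\mathbb R)$ with $\int\eta^2=1$. The function $\varphi=\vartheta(x+te_j)\eta(t)$ satisfies $\int\varphi_t\nabla\varphi\,dX=e_j$. For each $j\in I_2$, fix $q_2+2$ translates of this function, in such a way that all the chosen translates have disjoint supports.

Let $\varphi_j$ be a linear combination of the translates belonging to $j$, with a coefficient vector of Euclidean norm one, and set
$$\alpha_j:=\partial_t\varphi_j-\sum_{i,l}a_{il}(X_j)\,\partial_{x_i}\partial_{x_l}\varphi_j .$$
The second-order part is orthogonal to $\nabla\varphi_j$, by integration by parts. Therefore
$$\int\alpha_j\nabla\varphi_j\,dX=e_j. \tag{3.6}$$

For a function $h_j$ carrying the index $j$, write $h_j^\varepsilon(X):=h_j\big((x-x_j)/\varepsilon,(t-t_j)/\varepsilon^2\big)$. There are $q_2+2$ coefficients, so for each $\varepsilon$ we can choose them so that
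$$\int_Q\alpha_j^\varepsilon\,\langle H_m,\chi_j\rangle\,dX=0,\qquad m=0,\dots,q_2. \tag{3.7}$$
The functions $\varphi_j$ now depend on $\varepsilon$, but they stay in a bounded subset of a fixed finite-dimensional space of test functions. For small $\varepsilon$, the $\varphi_j^\varepsilon$ have disjoint compact supports in $Q$.

*Step 2. The controls.* Choose $\nu>0$, independent of $\varepsilon$, with $2\sqrt\nu\,\sup|\alpha_j|\sup|\chi_j|\le1$ for all $j\in I_2$. Put $\sigma_j:=\sqrt{\nu\theta_j}$, $\tau:=\nu\varepsilon^{N+1}$, and
$$\tilde r(X)(du):=\Big(1+\sum_{j\in I_2}\sigma_j\alpha_j^\varepsilon(X)[\chi_j(u)-\chi_j(r(X))]\Big)r(X)(du),$$
$$r':=r_{\varepsilon,\theta}:=\tilde r+\tau\sum_{j\in I_1}\theta_j(r_j-\tilde r).$$
For small $\varepsilon$ these are relaxed controls. They depend continuously on $\theta$, and $\|r'-r\|_R=O(\varepsilon^N)$. By (3.7),
$$\int_QH_m(r'-r)\,dX=\tau\sum_{j\in I_1}\theta_j(v_j)_m. \tag{3.8}$$

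*Step 3. The states.* Let $w:=y_{r'}-y_r$ and $w^0:=\varepsilon^2\sum_{j\in I_2}\sigma_j\kappa_j(X_j)\varphi_j^\varepsilon$. By Lemma 2.1, $w-w^0$ solves (2.3) with
$$h=\sum_{j\in I_2}\sigma_j[\kappa_j-\kappa_j(X_j)]\alpha_j^\varepsilon+F(r'-\tilde r)-\beta\cdot\nabla w^0+cw^0,$$
$$b=\varepsilon\sum_{j\in I_2}\sigma_j\kappa_j(X_j)\,[a-a(X_j)](\nabla\varphi_j)^\varepsilon ,$$
where $a=(a_{il})$. Note that $N/s'=1+N/2$. Since $X_j$ is $\chi_j$-regular, both $\|b\|_2$ and the $L^{s'}$ norm of the sum in $h$ are $o(\varepsilon^{1+N/2})$. The other terms satisfy
$$\|F(r'-\tilde r)\|_{s'}=O(\tau),\qquad\|\beta\cdot\nabla w^0\|_{s'}=O(\varepsilon^{2+N/2}),\qquad\|cw^0\|_{s'}\le\|c\|_s\|w^0\|_{N/2}=O(\varepsilon^4).$$
As $N\le5$, estimate (2.4) gives
$$|||w-w^0|||=o(\varepsilon^{1+N/2}),\qquad|||w|||=O(\varepsilon^{1+N/2}). \tag{3.9}$$

*Step 4. The functionals.* The remainder in (2.7) is $O(\varepsilon^{N+2})$. The second integral in (2.7) equals
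$$\sum_{j\in I_2}\sigma_j\int_Q\alpha_j^\varepsilon\big(\langle H_{my},\chi_j\rangle w+\pi_{mj}\cdot\nabla w\big)dX+O(\tau|||w|||).$$
The terms containing $H_{my}$ are $O(\varepsilon^{N/s'}\|w\|_s)=O(\varepsilon^{N+2})$. Moreover,
$$\|\alpha_j^\varepsilon\pi_{mj}\|_2=O(\varepsilon^{N/2}),\qquad\|\alpha_j^\varepsilon[\pi_{mj}-\pi_{mj}(X_j)]\|_2=o(\varepsilon^{N/2}).$$
By (3.9), we may therefore replace $w$ by $w^0$ and $\pi_{mj}$ by $\pi_{mj}(X_j)$, with an error $o(\varepsilon^{N+1})$. By (3.6), what remains is
$$\varepsilon^{N+1}\sum_{j\in I_2}\sigma_j^2\,\kappa_j(X_j)\,\pi_{mj}(X_j)\cdot e_j=\tau\sum_{j\in I_2}\theta_j(v_j)_m .$$
Adding (3.8) completes the proof. $\square$

*Proof of Theorem 3.1.* Inequality constraints that are inactive at $r$ remain satisfied under the variations of Lemma 3.2. We give them zero multipliers and delete the corresponding coordinates. Let $K$ be the convex cone generated by the variation vectors and by the unit vectors of the cost coordinate and of the remaining inequality coordinates.

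Suppose that $K$ is the whole space. Let $S\subset\mathbb R^{q_1}$ be a simplex with $0$ in its interior ($S=\{0\}$ if $q_1=0$). For each vertex $\xi$ of $S$, some nonnegative combination of variation vectors has equality coordinates $\xi$ and all other coordinates at most $-1$. Interpolating and rescaling, we find variation vectors $v_1,\dots,v_n$, a number $\delta>0$ and an affine map $\theta:S\to[0,1]^n$ such that $\sum_j\theta_j(\xi)v_j$ has equality coordinates $\delta\xi$ and other coordinates at most $-\delta$. By Lemma 3.2, the continuous map
$$\Phi_\varepsilon(\xi):=\frac{J(r_{\varepsilon,\theta(\xi)})-J(r)}{\delta\nu\varepsilon^{N+1}}$$
has equality part $\Phi_\varepsilon^{\rm eq}(\xi)=\xi+o(1)$, uniformly on $S$, and its other coordinates are negative for small $\varepsilon$. By Brouwer's theorem, $\xi\mapsto\xi-\Phi^{\rm eq}_\varepsilon(\xi)$ has a fixed point in $S$. The corresponding control is admissible and has a smaller cost than $r$. This contradicts local optimality.

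Hence some $\lambda\neq0$ is nonnegative on $K$, which gives (3.1). The vectors (3.4) give $\int_QH(r'-r)\ge0$ for all $r'\in R$, and (3.2) follows by measurable selection.

The vectors (3.5) change sign with $e$, so $\lambda$ annihilates them. Letting $\chi$ run through a countable dense subset of $C(U)$, we find that, for a.e. $X$,
$$\langle F,\chi\rangle(X)\,\langle H_p,\chi\rangle(X)=0\qquad\text{for all }\chi\in C(U).$$
A vector space is not the union of two proper subspaces, so one of the two factors vanishes for all $\chi$. Taking for $\chi$ the function $F$, respectively the components of $H_p$, we see that $F$ or $H_p$ has zero variance under $r(X)$. This is (3.3). $\square$

## 4. Existence under explicit conditions

Call $r$ *normal* if no $\lambda\neq0$ with $\lambda_0=0$ satisfies (3.1) and (3.2). Without state constraints, every control is normal.

**Theorem 4.1.** *Under Assumptions (H1–H3), a locally optimal relaxed control $r$ is essentially classical in each of the following cases.*

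*(i) The control $r$ is normal, $a_0$ and $g_{mp}$, $m\ge1$, do not depend on $u$, and, for a.e. $X$ and all $y,p,u,u'$,*
$$f(X,y,u)\ne f(X,y,u')\quad\Longrightarrow\quad g_{0p}(X,y,p,u)\ne g_{0p}(X,y,p,u'). \tag{4.1}$$

*(ii) There are no state constraints, $g_0$ does not depend on $p$, $g_{0y}>0$, and $a_0(X,\cdot)$ is injective for a.e. $X$.*

*In particular, without state constraints, the classical problem has a solution in both cases.*

*Proof.* (i) Here $\lambda_0>0$, and $H_p-\lambda_0g_{0p}$ does not depend on $u$. By (4.1), the second alternative in (3.3) implies the first.

(ii) Take $\lambda_0=1$. The adjoint equation has the positive source $g_{0y}(r)$, so $z\ge0$ by the weak maximum principle. Test it with $\varphi\,(1-z/\delta)^+$, where $0\le\varphi\in C_c^\infty(Q)$. The term quadratic in $\nabla z$ is nonpositive, and all other terms except the source tend to zero with $\delta$. Hence $\int_{\{z=0\}}\varphi\,g_{0y}(r)\le0$, so $z>0$ a.e. Thus $H_p=-za_0$ is injective in $u$, and again the second alternative implies the first.

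The last statement follows from Theorem 2.2 and Lemma 2.3. $\square$

For instance, if $U\subset\mathbb R$, condition (4.1) holds for every $f$ and every integrand
$$g_0=g^1(X,y,\nabla y)+g^2(X,y,u)+u\,\beta(X)\cdot\nabla y,\qquad\beta\ne0\ \text{ a.e.},$$
however small $\beta$ is.

## 5. Generic existence

**(H4)** $U\subset\mathbb R$, $a_0$ does not depend on $u$, and $a_{ij},a_0\in C^\infty(Q)$. The functions $f,g_m$ are defined and $C^\infty$ for $X\in Q$ and all $(y,p,u)\in\mathbb R^{d+2}$.

Let $\mathcal P$ be the Fréchet space of tuples $(\tilde f,\tilde g_0,\dots,\tilde g_{q_2})$ of smooth functions, of $(X,y,u)\in\mathbb R^{d+3}$ and $(X,y,p,u)\in\mathbb R^{2d+3}$ respectively, which are bounded together with each of their derivatives. The perturbed data $f+\tilde f$, $g_m+\tilde g_m$ again satisfy (H2–H4).

**Theorem 5.1.** *Under Assumptions (H1–H4), there is a dense $G_\delta$ set $\mathcal G\subset\mathcal P$ such that the following holds for the data perturbed by any element of $\mathcal G$. For every $y^0\in L^2(\Omega)$, every $q_1\in\{0,\dots,q_2\}$ and all levels $\ell_m$, every locally optimal relaxed control is essentially classical. In particular, whenever the ROCP is feasible, the classical problem has a solution and the two minimal values coincide.*

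No normality is assumed. Two lemmas are needed. The first provides functions that satisfy no algebraic differential equation.

**Lemma 5.2.** *Let $\mathbf a$ be a finite list of measurable functions on $Q$. For every $n$ there are smooth functions $\omega_1,\dots,\omega_n$ of $x\in\mathbb R^d$ with the following property. Any polynomial in finitely many of the derivatives $\partial^\alpha\omega_i$, $|\alpha|\ge0$, with coefficients in $\mathbb R[X,\mathbf a]$, is nonzero at a.e. point of $Q$ where one of its coefficients is nonzero.*

*Proof.* Take $\omega_i=\sum_\alpha\xi_{i\alpha}x^\alpha/\alpha!$, with independent random coefficients $\xi_{i\alpha}$ uniformly distributed in $[-1,1]$. Fix $l$. Let $\mathcal V$ be the space of formal real polynomials of degree at most $l$ in $X$, $\mathbf a$ and the variables of the $l$-jet of $\omega$, and let $L:=\dim\mathcal V$. Call $(X_1,\dots,X_L)\in Q^L$ *bad* if some $P\in\mathcal V$ is, at every $X_i$, a nonzero polynomial of the jet variables which vanishes at the jet of $\omega$.

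Fix a tuple with distinct $x_1,\dots,x_L$. By Hermite interpolation, the $L$ jets of $\omega$ have a joint density. Let $\mathcal V_i$ be the subspace of those $P$ that vanish at the first $i$ jets, with $\mathcal V_0=\mathcal V$. If $\mathcal V_{i-1}$ contains an element that is a nonzero polynomial at $X_i$, then $\dim\mathcal V_i<\dim\mathcal V_{i-1}$ for Lebesgue-a.e. value of the $i$-th jet. Outside a null set of jets, a polynomial $P$ making the tuple bad would thus force $\mathcal V_L=\{0\}$, although $0\neq P\in\mathcal V_L$. So the tuple is bad with probability zero.

Badness is a semialgebraic condition on the $X_i$, the $\mathbf a(X_i)$ and the jets, hence it is measurable. By Fubini's theorem, for almost every $\omega$ and all $l$, the bad tuples form a null set. If the assertion failed for such an $\omega$ on a set $E$ of positive measure, then for some $l$ all tuples of $E^L$ would be bad. $\square$

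The second lemma is needed only for $d=1$. In that case we write $a:=a_{11}$ and
$$\mathcal Lz:=-z_t-(az_x+a_0z)_x .$$

**Lemma 5.3.** *Assume (H1), (H4) and $d=1$. On an open subset of $Q$, let $\mathcal L\xi=h-b_x$, where $\xi$ is continuous, $\xi_x,h\in L^2_{\rm loc}$ and $b\in L^\infty_{\rm loc}$. Suppose that $\xi=0$ on a measurable set $E$ and that, at a.e. $X_0\in E$,*
$$\operatorname*{ess\,sup}_{Q_\rho(X_0)}|b|\le C(X_0)\sup_{Q_\rho(X_0)}|\xi|+o(\rho). \tag{5.1}$$
*Then $h=0$ a.e. on $E$.*

*Proof.* Let $X_0$ be a density point of $E$ and an $L^2$-Lebesgue point of $h$ at which (5.1) holds. Put $S(\rho):=\sup_{Q_\rho(X_0)}|\xi|$, and let $[\,\cdot\,]_\rho$ denote the mean over $Q_\rho(X_0)$. Since $2>N/2$, the scaled local maximum estimate ([16, Chap. III, §8], [18]) gives
$$S(\rho/2)\le C\Big([\xi^2]_\rho^{1/2}+\rho^2[h^2]_\rho^{1/2}+\rho\operatorname*{ess\,sup}_{Q_\rho(X_0)}|b|\Big).$$
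By density, $[\xi^2]_\rho^{1/2}\le o(1)S(\rho)$. Hence $S(\rho/2)\le o(1)S(\rho)+C\rho^2$, and iteration gives $S(\rho)=O(\rho^2)$. Consequently $[|\xi|]_\rho=o(\rho^2)$ and $[|b|]_\rho=o(\rho)$. Now test the equation with $\rho^{-3}\varphi\big((x-x_0)/\rho,(t-t_0)/\rho^2\big)$, where $\varphi\in C_c^\infty(Q_1(0))$ and $\int\varphi=1$, and move all derivatives onto the test function. In the limit $\rho\to0$ we get $h(X_0)=0$. $\square$

*Proof of Theorem 5.1.* Throughout, $f$ and $g_m$ denote the perturbed data.

*Step 1. The exceptional sets.* Let $\mathcal C$ be an open cube with rational vertices and $\bar{\mathcal C}\subset Q$, and let $k\ge2$ be an integer. Let $\mathcal B(\mathcal C,k)$ be the set of perturbations for which there exist a unit vector $\lambda$, a control $r\in R$ and functions $y,z$ on $\bar{\mathcal C}$ with the following properties.

- **(B1)** $\|y\|_{W^{2,1}_6(\mathcal C)}+\|\nabla z\|_{L^2(\mathcal C)}+\|(y,\nabla y,z)\|_{C^{1/k}(\bar{\mathcal C})}\le k$.
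- **(B2)** With $H=zF+G$, the differential equations in (2.1) and (2.5) hold for the control $r$ in the sense of distributions in $\mathcal C$, and (3.2) holds a.e. in $\mathcal C$.
- **(B3)** The compact set $E$ of points $X\in\bar{\mathcal C}$ at which there are $u,u'\in M(X)$ with $|f(u)-f(u')|\ge1/k$ and $G_p(u)=G_p(u')$ has measure at least $1/k$.

Suppose that, for some initial state and constraints, a locally optimal control is not essentially classical. Take a unit multiplier from Theorem 3.1. Iterating the interior $L^q$ estimates gives $y\in W^{2,1}_{q,\rm loc}(Q)$ for all $q<\infty$, so $y$ and $\nabla y$ are locally Hölder continuous [16, Chaps. II, IV]. The adjoint equation then has locally bounded data, so $z$ is locally Hölder continuous [16, Chap. III]. Since $a_0$ does not depend on $u$, (3.3) shows that $G_p$ is constant on $\operatorname{supp}r(X)$ at a.e. point where $f$ is not. Hence the perturbation lies in some $\mathcal B(\mathcal C,k)$.

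By Baire's theorem, Theorem 2.2 and Lemma 2.3, it suffices to show that each of these countably many sets is closed and has empty interior.

To prove closedness, take a convergent sequence in $\mathcal B(\mathcal C,k)$, with associated $\lambda^n,r^n,y^n,z^n,E^n$. Along a subsequence, $\lambda^n$ converges, $r^n$ converges in $R$, and $(y^n,\nabla y^n,z^n)$ converges uniformly. The limit satisfies (B1) and the two equations. It satisfies (3.2) as well, since this condition is equivalent to $\int_{\mathcal C}[H(r)-\min_UH]=0$. As $U$ is compact, $\limsup E^n\subset E$, which gives (B3).

*Step 2. A dense family of data.* Let $\mathbf a$ consist of $a,a_0$ and their $x$-derivatives up to order two if $d=1$, and let it be empty otherwise. Apply Lemma 5.2 to obtain a family $\omega_{mj}$, $0\le m\le q_2$, $0\le j\le d$.

Start from any perturbation. On a neighborhood of the box $\bar{\mathcal C}\times[-k,k]^{d+1}\times\operatorname{conv}U$, approximate the data by polynomials in a $C^n$ norm with $n$ as large as we please, and patch with a fixed cutoff function. In this way an arbitrarily small change in $\mathcal P$ produces data such that, near the box, $f$ is a polynomial and
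$$g_m=\gamma_m+\delta\Big(u^{l+m}+\omega_{m0}(x)\,y+f\sum_{j=1}^d\omega_{mj}(x)\,p_j\Big).$$
Here the $\gamma_m(X,y,p,u)$ are polynomials, $l\ge2$ exceeds the degrees of $f$ and of all $\gamma_m$, and $\delta>0$ is small.

We show that such data do not belong to $\mathcal B(\mathcal C,k)$. Suppose that (B1–B3) hold. Set $\omega_j:=\delta\sum_m\lambda_m\omega_{mj}$ and $\omega:=(\omega_1,\dots,\omega_d)$. Since $\lambda\ne0$, the functions $\omega_0,\dots,\omega_d$ also have the property of Lemma 5.2. We have
$$G=\gamma+\omega_0y+f\,\omega\cdot p$$
with a polynomial $\gamma$. With $\zeta:=z+\omega\cdot\nabla y$, the set $M(X)$ consists of the minimizers on $U$ of $\zeta f(u)+\gamma(u)$. This polynomial in $u$ has degree at least two and a constant nonzero leading coefficient. In particular, $M(X)$ is finite.

To *shrink* $E$ will mean to replace it by a subset of positive measure. Only countably many points of $U$ fail to be accumulation points of $U$ from both sides. After shrinking, we may therefore assume that $M(X)=\{u_1(X),\dots,u_n(X)\}$ on $E$, with distinct measurable $u_i$, each of one of two kinds:

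- *first kind:* $u_i$ is constant on $E$;
- *second kind:* all values of $u_i$ are two-sided accumulation points of $U$, so that $\zeta f_u(u_i)+\gamma_u(u_i)=0$.

We may also assume that on $E$
$$f(u_1)\ne f(u_2),\qquad\zeta=-\frac{\gamma(u_1)-\gamma(u_2)}{f(u_1)-f(u_2)},\qquad\omega=-\frac{\gamma_p(u_1)-\gamma_p(u_2)}{f(u_1)-f(u_2)}. \tag{5.2}$$

*Step 3. Fields of functions on $E$.* Functions on $E$ are identified if they agree a.e., and $p$ stands for $\nabla y$. By Lemma 5.2, the constants, the coordinates $X$ and the derivatives of $\omega_0,\dots,\omega_d$ generate a field $\mathbb F$ of measurable functions.

Consider the ideal of polynomial relations over $\mathbb F$ that hold a.e. on $E$ among the finitely many functions $y,p,\zeta,u_i,\mathbf a$. Polynomial rings over a field are Noetherian, so we can shrink $E$ until this ideal cannot be enlarged by further shrinking. Then each polynomial in these functions vanishes either almost everywhere or almost nowhere on $E$. Hence they generate over $\mathbb F$ a field of measurable functions, which further shrinking does not change. We use its subfields
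$$\mathbb K_0:=\mathbb R(X,y,p,\zeta,u_1,\dots,u_n),\qquad\mathbb W:=\mathbb R(X,\partial^\alpha\omega_j:\ 1\le j\le d,\ |\alpha|\ge0),$$
and the field $\mathbb L$ generated by $\mathbb K_0$ and $\mathbb W$. By Lemma 5.2, all derivatives of $\omega_0,\dots,\omega_d$ are algebraically independent over $\mathbb R(X,\mathbf a)$. By (5.2), $\omega_1,\dots,\omega_d\in\mathbb K_0$. We claim that
$$\mathbb K_0\ \text{ is algebraic over }\ \mathbb R(X,y,p). \tag{5.3}$$

Let $\mathfrak d$ be a derivation of $\mathbb K_0$ that vanishes on $\mathbb R(X,y,p)$, and apply it to the identity
$$\zeta f(u_1)+\gamma(u_1)=\zeta f(u_2)+\gamma(u_2).$$
For both kinds of $u_i$ we have $[\zeta f_u(u_i)+\gamma_u(u_i)]\,\mathfrak du_i=0$. Hence $\mathfrak d\zeta=0$. In characteristic zero, an element annihilated by all such derivations is algebraic [19, Chap. VIII]. Thus $\zeta$ is algebraic over $\mathbb R(X,y,p)$. Each $u_i$ is a constant or a root of the nonzero polynomial $\zeta f_u+\gamma_u$, and (5.3) follows.

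Call a function $h$ on $E$ *piecewise smooth* if $E$ is covered, up to a null set, by countably many measurable sets on each of which $h=\Phi(X,y(X))$ with a smooth $\Phi$. On these sets define
$$\partial_ih:=\Phi_{x_i}+\Phi_yp_i,\qquad\partial_th:=\Phi_t+\Phi_yy_t .$$
Weak derivatives of two Sobolev functions agree a.e. where the functions agree. So these definitions do not depend on the choices, and the usual rules of differentiation hold. An element that is algebraic over a field of piecewise smooth functions is a.e. a simple root of its minimal polynomial. By the implicit function theorem it is piecewise smooth, and its derivatives are found by implicit differentiation.

Next we show that
$$\mathbb L\ \text{ is algebraic over }\ \mathbb W(y). \tag{5.4}$$
If $y$ is transcendental over $\mathbb R(X,\omega)$, then by (5.3) the $d+1$ elements $\omega_1,\dots,\omega_d,y$ form a transcendence basis of $\mathbb K_0$ over $\mathbb R(X)$, and (5.4) follows. Otherwise, implicit differentiation gives $p_i=\partial_iy\in\mathbb W(y)$, and (5.4) follows from (5.3).

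Thus all elements of $\mathbb L$ are piecewise smooth, and $\partial_1,\dots,\partial_d$ are derivations of $\mathbb L$ into itself. By (B1), $\partial_ip_j=y_{x_ix_j}$ a.e. on $E$. The commutators $[\partial_i,\partial_j]$ therefore vanish on $\mathbb W(y)$, and hence on $\mathbb L$.

*Step 4. The cases $d=2,3$.* Let $\mathbb K_j:=\mathbb K_0(\partial^\alpha y:|\alpha|\le j+1)$. By (5.3) and implicit differentiation, $\partial_i\mathbb K_j\subset\mathbb K_{j+1}$. Hence $\mathbb K_2$ contains the $d\binom{d+2}{2}$ functions $\partial^\alpha\omega_j$ with $|\alpha|\le2$ and $1\le j\le d$, which are algebraically independent over $\mathbb R(X)$. By (5.3), the transcendence degree of $\mathbb K_2$ over $\mathbb R(X)$ is at most $\binom{d+3}{3}$. This gives $12\le10$ for $d=2$ and $30\le20$ for $d=3$, a contradiction.

*Step 5. The case $d=1$: form of the Hamiltonian.* In one dimension the adjoint equation is needed. Write $\partial:=\partial_1$.

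First, $y$ and $p$ are algebraically independent over $\mathbb R(X)$. Otherwise, by (5.3), both are algebraic over $\mathbb R(X,\omega)$. Let $P$ be an irreducible real polynomial with $P(X,\omega,y)=0$. Then $P_x+P_\omega\omega'+P_yp=0$ on $E$. Since $\omega'$ is transcendental over $\mathbb R(X,\omega)$, we get $P_\omega(X,\omega,y)=0$. So $P$ divides $P_\omega$, which means that $P$ does not contain $\omega$. Then $y$ and $p=\partial y$ are algebraic over $\mathbb R(X)$. By (5.3) so is $\omega$, which is false.

Thus $\mathbb K_0$ is a finite extension of the field of rational functions of $(X,y,p)$. Choose a primitive element. After shrinking $E$, it coincides on $E$ with one real analytic branch of the roots of its minimal polynomial, defined on a ball $\mathcal O$ of $(X,y,p)$-space that contains $(X,Y(X))$ for $X\in E$. This identifies $\mathbb K_0$ with a field of meromorphic functions on $\mathcal O$, closed under partial differentiation. Evaluation at $(X,Y(X))$ gives back the original functions on $E$, and identities in $\mathbb K_0$ hold identically on $\mathcal O$. Shrinking $\mathcal O$ and $E$, we may assume that the finitely many nonzero elements used below have no poles or zeros in $\mathcal O$.

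From now on $\zeta$ and $u_i$ denote these analytic functions on $\mathcal O$. Set
$$\mu:=\omega p-\zeta,\qquad\eta:=\zeta f(u_1)+\gamma(u_1),\qquad\Theta(u):=\zeta f(u)+\gamma(u)-\eta .$$
Then, identically in $(X,y,p)\in\mathcal O$, $z$ and $u$, the Hamiltonian is
$$H=(z+\mu)f(u)+\Theta(u)+\eta+\omega_0y-za_0p. \tag{5.5}$$
Factor $\Theta(u)=(u-u_i)^{n_i}\Theta_i(u)$ in $\mathbb K_0[u]$, with $n_i\ge1$ and $\Theta_i(u_i)\neq0$. At the points of $E$ we have $\Theta\ge0$ on $U$. So for $u_i$ of the second kind, $n_i$ is even and $\Theta_i(u_i)>0$. For both kinds it follows that $\Theta_y(u_i)=\Theta_p(u_i)=0$. Using $H_p(u_1)=H_p(u_2)$ and (3.2), we obtain, after removing a null set,
$$z+\mu=0,\qquad\mu_p=0,\qquad H_y(r)=\mu_yf(r)+\eta_y+\omega_0\qquad\text{on }E. \tag{5.6}$$

Since $z\in\mathbb L$, we may assume that $z=Z(X,y)$ on $E$ with a smooth $Z$. Put $\xi:=z-Z(X,y)$ on the open set where $(X,Y(X))\in\mathcal O$. By (5.5), the adjoint equation reads $\mathcal L\xi=h-b_x$ there, with
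$$b:=\mu_pf(r)+\Theta_p(r),\qquad h:=H_y(r)-\big(\eta_p(X,Y)\big)_x-\mathcal L\big(Z(X,y)\big)\in L^2_{\rm loc}.$$

*Step 6. The case $d=1$: verification of (5.1).* Fix $X_0\in E$, let $X$ be near $X_0$, and let $u\in M(X)$. By continuity, $u$ is close to one of the numbers $u_i=u_i(X,Y(X))$. Put $\sigma:=|u-u_i|$ and $d_i:=\operatorname{dist}(u_i,U)\le\sigma$.

We have $\Theta(u)\ge\sigma^{n_i}/C$. For the second kind this is clear. For the first kind $u_i$ is constant, so $(u-u_i)^{n_i}\Theta_i(u)$ has the same sign as at $X_0$. Comparing, in (5.5), the minimizer $u$ with a point of $U$ nearest to $u_i$, we get
$$\sigma^{n_i}\le Cd_i^{\,n_i}+C|z+\mu|\,\sigma .$$
For the first kind, $d_i=0$ and $|\Theta_p(u)|\le C\sigma^{n_i}\le C|z+\mu|$. For the second kind, $n_i\ge2$ and $|\Theta_p(u)|\le C\sigma^{n_i-1}\le C(d_i+|z+\mu|)$. By (3.2), a.e. near $X_0$,
$$|b|\le C|\xi|+C\Big(|\mu_p|+|Z+\mu|+\sum_id_i\Big). \tag{5.7}$$
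The expression in parentheses is a locally Lipschitz function of $(X,Y)$ which vanishes at $(X,Y(X))$ for $X\in E$.

Now let $X_0$ be a density point of $E$ and an $L^6$-Lebesgue point of $y_t$ and $y_{xx}$. The parabolic Sobolev embedding [16, Chap. II, §3] and Poincaré's inequality give, for $\varphi\in W^{2,1}_6$ and $X\in Q_\rho(X_0)$,
$$\rho^{-1}|\varphi(X)-\varphi(X_0)-\varphi_x(X_0)(x-x_0)|+|\varphi_x(X)-\varphi_x(X_0)|\le C\rho\,\big[|\varphi_t|^6+|\varphi_{xx}|^6\big]_\rho^{1/6}.$$
Applying this to $\varphi=y-y_t(X_0)(t-t_0)-\frac12y_{xx}(X_0)(x-x_0)^2$, we find
$$Y(X)=Y(X_0)+Y_x(X_0)(x-x_0)+o(\rho)\qquad\text{uniformly on }Q_\rho(X_0).$$
By density, for each $X\in Q_\rho(X_0)$ there is $X'\in E\cap Q_\rho(X_0)$ with $|x-x'|=o(\rho)$, uniformly in $X$. Hence $(X,Y(X))$ is within $o(\rho)$ of $(X',Y(X'))$, and the expression in parentheses in (5.7) is $o(\rho)$. This proves (5.1).

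*Step 7. The case $d=1$: conclusion.* By Lemma 5.3, $h=0$ a.e. on $E$. On $E$, the state equation and (5.6) give
$$f(r)=y_t-\partial(ap)+a_0p,\qquad\partial_tz=-\mu_t-\mu_yy_t .$$
The terms with $y_t$ therefore cancel in the equation $h=0$, which becomes
$$\omega_0=\mu_t-\eta_y+\partial\eta_p+\mu_y\,[\partial(ap)-a_0p]-\partial(a\,\partial z+a_0z).$$
The right-hand side belongs to $\mathbb L(a,a_x,a_0,a_{0x})$. Applying $\partial$, we see that both $\omega_0$ and $\omega_0'$ belong to $\mathbb L(\mathbf a)$. By (5.4), this field has transcendence degree at most one over $\mathbb W(\mathbf a)$. But $\omega_0$ and $\omega_0'$ are algebraically independent over $\mathbb W(\mathbf a)$. This contradiction completes the proof. $\square$

**Remark 5.4.** The changes made in Step 2 can be supported in a compact subset of $Q$ with respect to $X$. Hence Theorem 5.1 also holds in the closed subspace of perturbations that vanish for $X\notin Q$. If $f$ is a polynomial, it need not be changed, and one may require $\tilde f=0$ as well.

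**Corollary 5.5.** *For the generic data of Theorem 5.1 and every $y^0$, the set of vectors $(J_1(u),\dots,J_{q_2}(u))$ attained by classical controls is compact and equals the set attained by relaxed controls.*

*Proof.* For $r\in R$, apply Theorem 5.1 with $q_1=q_2$ and $\ell_m=J_m(r)$. Compactness follows from Theorem 2.2. $\square$

## 6. Behavior in the limit

If $a_0$ does not depend on $u$ and $f(X,y,\cdot)$ is injective on $U$, essentially classical controls are classical. For such $f$, the next result thus applies to the generic data of Theorem 5.1, and to problems without state constraints that satisfy (4.1).

**Theorem 6.1.** *Under Assumptions (H1–H3), let $U\subset\mathbb R$ and suppose that every optimal relaxed control is classical. Let $(r^n)$ be a sequence in $R$ whose accumulation points are all optimal. Let $u^n(X)$ be the smallest point of $U$ nearest to the mean of $r^n(X)$. Then every subsequence of $(u^n)$ has a subsequence that converges in $L^2(Q)$ to an optimal classical control.*

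*Proof.* Along a subsequence $r^n\to\delta_{u(\cdot)}$, with $u$ optimal. Hence
$$\int_Q\int_U|u'-u(X)|^2\,r^n(X)(du')\,dX\to0,$$
and the means $\bar u^n$ of $r^n$ converge to $u$ in $L^2(Q)$. Finally, $|u^n-u|\le2|\bar u^n-u|$. $\square$

Under the assumptions of [4, Theorem 4.3], the optimal controls of the semi-discrete relaxed problems form such a sequence. In this situation pointwise rounding can replace their simulation by rapidly switching controls.

## 7. Examples

In both examples $Q=(0,1)\times(0,1)$, $U=\{0,1\}$, and there are no state constraints.

**Example 7.1.** Example 6.1 of [4] satisfies (H1–H3), with $f(X,y,1)-f(X,y,0)=3-y$ and
$$g_0=\tfrac12\big[(y-\bar y)^2+(y_x-\bar y_x)^2\big]-u^2+u,\qquad\bar y=x(1-x)\big(1-t+\tfrac12t^2\big).$$
Its only optimal control is a relaxed control $\bar r$ with state $\bar y$, whose mean $\bar u$ lies in $(0,1)$ for $t>1/2$. So there is no classical solution.

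Add to $g_0$ the term $\varepsilon(u-\bar u)(y_x-\bar y_x)$. For every $\varepsilon\ne0$ condition (4.1) holds, and the new problem has a classical solution. The control $\bar r$ remains extremal, since its adjoint state is zero and its Hamiltonian vanishes on $U$. It is therefore a stationary point of the conditional descent method. But $\bar r$ is not essentially classical, so it is no longer even locally optimal. Thus (3.3) does not follow from extremality.

**Example 7.2.** Let $y_t-y_{xx}=u$, $y^0=\bar y:=x(1-x)/4$ and $g_0=\frac12(y_x-\bar y_x)^2$. By Remark 5.4, a generic smooth perturbation of $g_0$ that vanishes for $X\notin Q$ gives a problem with a classical solution. Consider now only perturbations which, for $u\in U$, have the uncoupled form
$$\gamma_1(X,y,y_x)+u\,\gamma_2(X,y),$$
where the smooth functions $\gamma_1,\gamma_2$ vanish for $X\notin Q$. We show that no classical solution exists if they are small in $C^5$.

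Put $\Gamma(X,y):=\int_0^y\gamma_2(X,\sigma)\,d\sigma$. Substituting the state equation and integrating by parts gives $J_0(r)=\int_0^1I_t(y(t))\,dt$, where
$$I_t(y):=\int_0^1\Big[\tfrac12(y_x-\bar y_x)^2+\gamma_1-\Gamma_t+\gamma_{2x}y_x+\gamma_{2y}y_x^2\Big]dx .$$
All the functions $y_r(t)$ lie in one ball of $\{y\in C^1[0,1]:y(0)=y(1)=0\}$, which we take large enough to contain a neighborhood of $\bar y$. For small perturbations, $I_t$ is strictly convex on this ball.

By the implicit function theorem, $I_t$ has a critical point $y^*(t)$ such that $y^*$ is close to $\bar y$ in $C^1([0,1];C^2[0,1])$ and $y^*(0)=\bar y$. Then $y^*_t-y^*_{xx}$ is uniformly close to $1/2$. So $y^*$ is the state of a relaxed control and of no classical one, and by strict convexity it is the only optimal state. The classical infimum equals the relaxed minimum by density, and is therefore not attained.

## 8. Conclusion

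For the scalar semilinear parabolic problems studied here, a coupling between the control and the state gradient makes chattering non-optimal. Theorem 3.1 expresses this as a pointwise necessary condition, valid in the presence of integral constraints. For smooth data, a scalar control and an uncontrolled drift, a generic perturbation makes every feasible relaxed problem solvable by a classical control, for all initial states and constraint levels. Without the coupling, nonexistence can persist under all small smooth perturbations of the kind considered in Example 7.2. The results concern local minimizers. As Example 7.1 shows, a first-order method may still stop at a chattering extremal, and condition (3.3) can detect that it is not optimal.

## References

[1] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.

[2] T. Roubíček, *Relaxation in Optimization Theory and Variational Calculus*, Walter de Gruyter, Berlin, 1997.

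[3] I. Chryssoverghi, A. Bacopoulos, *Approximation of relaxed nonlinear parabolic optimal control problems*, J. Optim. Theory Appl., **77** (1993), 31-50.

[4] B. Kokkinis, *An optimization method for semilinear parabolic relaxed constrained optimal control problems*, published online 30 June 2020.

[5] J. P. Raymond, *Existence theorems without convexity assumptions for optimal control problems governed by parabolic and elliptic systems*, Appl. Math. Optim., **26** (1992), 39-62.

[6] H. Lou, *Existence of optimal controls for semilinear parabolic equations without Cesari-type conditions*, Appl. Math. Optim., **47** (2003), 121-142.

[7] I. Mazari, G. Nadin, Y. Privat, *Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate*, Comm. Partial Differential Equations, **47** (2022), 797-828.

[8] I. Mazari, *The bang-bang property in some parabolic bilinear optimal control problems via two-scale asymptotic expansions*, arXiv:2111.04796.

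[9] I. Mazari-Fouquer, G. Nadin, *Localising optimality conditions for the linear optimal control of semilinear equations via concentration results for oscillating solutions of linear parabolic equations*, arXiv:2205.11847.

[10] A. J. Zaslavski, *Generic existence of solutions of nonconvex optimal control problems*, Abstr. Appl. Anal., **2005** (2005), no. 4.

[11] B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control, **4** (1966), 716-731.

[12] A. A. Agrachev, Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, Berlin, 2004.

[13] Y. Chitour, F. Jean, E. Trélat, *Singular trajectories of control-affine systems*, SIAM J. Control Optim., **47** (2008), 1078-1095.

[14] M. S. Aronna, J. F. Bonnans, A. Kröner, *State constrained control-affine parabolic problems II: Second order sufficient optimality conditions*, arXiv:1909.05056.

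[15] J. L. Lions, *Quelques Méthodes de Résolution des Problèmes aux Limites Non Linéaires*, Dunod, Paris, 1969.

[16] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, Amer. Math. Soc., Providence, 1968.

[17] R. J. Aumann, *Integrals of set-valued functions*, J. Math. Anal. Appl., **12** (1965), 1-12.

[18] D. G. Aronson, J. Serrin, *Local behavior of solutions of quasilinear parabolic equations*, Arch. Rational Mech. Anal., **25** (1967), 81-122.

[19] S. Lang, *Algebra*, revised 3rd ed., Springer, New York, 2002.
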